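# Proof of Self-Organized Criticality in a Neurite Growth Model with Bounded Reach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Developing neural networks generate avalanches with power-law statistics, and homeostatic neurite growth has been proposed as their cause. We prove that this mechanism works in the spiking model of Kalle Kossio *et al.*, whose couplings are overlaps of growing disks. We assume a maximal disk radius, a minimal soma distance, a bounded target rate, and a mean branching parameter above one at full extension. For slow growth and rare spontaneous spikes, the long-run tails of avalanche size and duration lie within constant factors of $s^{-1/2}$ and $t^{-1}$, corresponding to the exponents $3/2$ and $2$. The bounds hold for the full stochastic dynamics from any initial state, uniformly in the number and positions of the neurons. Their range diverges with the separation of time scales and cannot be improved in this generality.

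---

*Introduction.—*The theory of self-organized criticality holds that local feedback can take a large system to a critical point and keep it there [1]. Neural tissue is a prominent candidate, since its avalanches have size and duration exponents close to $3/2$ and $2$ [2]. Neural activity is not conserved, however. It has been argued that feedback in such systems only produces hovering around the critical point [3,4], and neural models are commonly described as quasicritical [5].

Activity-dependent neurite growth is a natural source of feedback during development [6–8]. Kalle Kossio, Goedeke, van den Akker, Ibarz, and Memmesheimer [9] reduced it to a Hawkes process with evolving disk overlaps as couplings. They computed the avalanche distributions for a state in which all neurons have the same total overlap, neglecting its fluctuations. Their evidence that growth leads to this state, and that the network remains critical when growth is stopped, is numerical. This leaves the self-organization itself unproved. A large sheet of neurons could conceivably split into subcritical and supercritical patches, or reach its target rate through rare bursts.

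Here we prove that the growth rule produces critical avalanches, provided that neurites have bounded reach, somas keep a minimal distance, the fully extended network is supercritical on average, and the time scales are separated. We make no mean-field or averaging approximation and do not assume that the radii converge. All constants are independent of network size.

*Neuron model.—*We follow Ref. [9] and measure time in units of the decay time $\tau$. Neuron $i\in\{1,\dots,N\}$ spikes at rate $f_i=f_0+u_i$, where $f_0>0$ and $u_i\ge0$. Between spikes, $\dot u_i=-u_i$. A spike of neuron $j$ raises $u_i$ by the coupling $W_{ij}$, evaluated just before the spike.

We use the cluster representation of this process [10]. Each neuron fires spontaneously at rate $f_0$. Each spike has potential children in every neuron. Their labels $y$ form independent unit-rate Poisson processes on $(0,\infty)$, and their delays are independent exponentials of mean one. A potential child in $i$ of a spike in $j$ fires if $y\le W_{ij}$ at the time of its parent.

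An *avalanche* consists of a spontaneous spike and its descendants. Its size $S$ is its number of spikes, and its duration $T$ is the time from its first to its last spike. Using a fixed matrix $V$ in place of the evolving $W$ gives the *$V$-tree* of the same spontaneous spike. This is a multitype branching process, and it increases with $V$.

*Network growth.—*The somas are points in the plane, and neuron $i$ carries a disk of radius $R_i$. For $i\ne j$ the coupling is $W_{ij}=gA_{ij}$, where $A_{ij}$ is the overlap area, and $W_{ii}=0$. Radii grow at speed $K>0$. At each of its own spikes, a neuron's radius shrinks by $\kappa=K/f_{\rm sat}$. Disks with $R_i\le0$ are empty.

Our one change to the dynamics of Ref. [9] is that growth pauses while a radius equals a maximal reach, which we take as the unit of length. For some $d_0,\alpha>0$ we assume:

- **(A1)** Any two somas are at least $d_0$ apart.
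- **(A2)** When all radii equal one, $N^{-1}\sum_{ij}W_{ij}\ge1+\alpha$.
- **(A3)** $f_{\rm sat}\le1$.

The standard value in Ref. [9] is $f_{\rm sat}=0.02$ in these units. Below, $c$ and $C$ are positive constants that depend only on $d_0,g,\alpha$ and may change between occurrences.

Let $\|\cdot\|$ be the maximal absolute row sum. The geometry enters only through two properties (Supplemental Material, Sec. I), which hold with a constant $\Lambda=\Lambda(d_0,g)\ge1$:

- **(W1)** $W$ is symmetric. $W_{ij}$ is a nondecreasing function of $(R_i,R_j)$ that vanishes if either radius is nonpositive. Each neuron has at most $\Lambda$ possible partners, $\|W\|\le\Lambda$, and $\|W(R)-W(R')\|\le\Lambda\max_i|R_i-R_i'|$.
- **(W2)** $\partial W_{ij}/\partial R_i\ge W_{ij}/2$ whenever $R_i\le R_j+d_0/2$.

*Long-run avalanche statistics.—*Fix an observation time $L$. The *running law* assigns to an event the expected number of avalanches that start in $[0,L]$ and realize the event, divided by $Nf_0L$. These avalanches alter the network as they spread, and they interact through the radii. The *frozen law* is the law of the $W(R(t_0))$-tree of a uniformly chosen neuron, with $t_0$ uniform in $[0,L]$.

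Throughout, we omit terms that vanish as $L\to\infty$ at fixed parameters. Upper bounds thus refer to $\limsup_{L\to\infty}$ and lower bounds to $\liminf_{L\to\infty}$. The relevant small parameter is

$$
\varepsilon=\max\Big\{\frac{f_0}{f_{\rm sat}},\ \sqrt{\frac{K}{f_0}}\Big\}.\tag{1}
$$

**Theorem 1.** *Assume (A1)–(A3) and $\varepsilon\le c$. For every $N$, every such placement of somas, and every initial state, both the running and the frozen law satisfy*

$$
\begin{aligned}
c\,s^{-1/2}&\le P(S\ge s)\le C\,s^{-1/2}, &&1\le s\le c\,\varepsilon^{-2},\\
c\,t^{-1}&\le P(T>t)\le C\,t^{-1}, &&1\le t\le c\,\varepsilon^{-1}.
\end{aligned}\tag{2}
$$

*For $\varepsilon^2\le\theta\le1$, the values of $E(e^{-\theta S})$ under the two laws differ by at most $C\varepsilon$.*

The scaling range therefore diverges whenever $K\ll f_0\ll f_{\rm sat}$, however $N$ varies with these rates. Both terms in Eq. (1) are needed. We write $\delta=f_0/f_{\rm sat}$.

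**Theorem 2.** *Under the assumptions of Theorem 1, the running law has the following properties.*

*(i) In every network, $P(S\ge s)\le1/(\delta s)$. The lower size bound thus fails for $s\gg\delta^{-2}$.*

*(ii) If $N=2$ and $\delta\le c\varepsilon$, then $P(S\ge s)\ge c\varepsilon$ for all $s\le c/(\varepsilon\delta)$. For $\delta\ll\varepsilon$, the upper size bound thus fails beyond a constant multiple of $f_0/K$.*

Part (ii) extends to arbitrarily large networks made of distant identical pairs. Theorem 2 is proved in the Supplemental Material, Sec. III.

To prove Theorem 1, we first exclude supercriticality, then subcriticality, and finally pass from frozen to running avalanches. We often use that $f_0\le\delta\le\varepsilon$ and $K\le\kappa\le\delta\varepsilon^2\le\varepsilon^3$.

*Balance relations.—*Products and functions of vectors are taken componentwise. We write $\langle x\rangle=N^{-1}\sum_ix_i$ and $\overline{x}=L^{-1}\int_0^LE\langle x(t)\rangle\,dt$, and use the bar likewise for scalars. After a finite transient, which we discard,

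$$
u_i\le5\Lambda/\kappa,\qquad \overline f=f_{\rm sat}\,\overline{1_{\{R<1\}}}\tag{3}
$$

(Supplemental Material, Sec. II).

Let $G(u,R)$ be bounded and Lipschitz on these states, continuously differentiable in $u$, and nondecreasing in $R$. Its drift at fixed radii is

$$
\mathcal LG=-u\cdot\nabla_uG+\sum_jf_j\,[G(u+W_{\cdot j},R)-G(u,R)].
$$

At a spike we update $u$ first and $R$ second. Let $\operatorname{gain}(G)\ge0$ be the mean rate at which growth raises $G$, and $\operatorname{loss}(G)\ge0$ the mean rate at which shrinkage lowers it. Since $G$ is bounded,

$$
\overline{\mathcal LG}=\operatorname{loss}(G)-\operatorname{gain}(G).\tag{4}
$$

For a function of the radii alone, loss and gain are equal.

*Marked avalanches.—*As in the ghost-field method for percolation [11], we give each spike an independent Poisson number of marks with mean $\theta\in(0,1]$. An avalanche then contains a mark with probability $E(1-e^{-\theta S})$.

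Let $V\ge0$ be symmetric with $\|V\|\le\Lambda$, and let $\phi_i(V)$ be the probability that the $V$-tree of neuron $i$ contains a mark. Then $\phi=1-e^{-\theta-V\phi}$. In particular $0<\phi\le1-c$, and expanding $\ln(1-\phi)$ gives

$$
\phi^2/2\le V\phi-\phi+\theta\le C\phi^2.\tag{5}
$$

Without an argument, $\phi$ means $\phi(W(R))$. Thus $\overline\phi$ is the probability of a mark under the frozen law. We also set $\Psi=\langle\theta\phi+\phi^3\rangle$.

**Lemma 1.** *Let $V'\le V$ be two such matrices and $\Delta=V-V'$. The corresponding quantities satisfy*

$$
\phi'\le\phi\le e^{\|\Delta\|/\theta}\phi',\qquad c\langle\phi'\,\Delta\phi'\rangle\le\Psi-\Psi'\le C\langle\phi\,\Delta\phi\rangle .
$$

*Proof.* The equation for $\phi$ has only one positive solution. Otherwise some pair of solutions would have $a=\max_i\tilde\phi_i/\phi_i>1$, and concavity would give the contradiction $\tilde\phi\le1-e^{-\theta-aV\phi}<a\phi$.

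The symmetric matrix $H=\operatorname{diag}[1/(1-\phi)]-V$ satisfies

$$
H\phi=\theta+\sum_{k\ge2}(1-1/k)\phi^k .
$$

This vector is positive, so $\operatorname{diag}(1-\phi)V$ has spectral radius below one and $H^{-1}\ge0$. It follows that $H^{-1}\mathbf 1\le\phi/\theta$ and $c\phi\le H^{-1}(\theta+3\phi^2)\le C\phi$. By the implicit function theorem, $d\phi=H^{-1}(dV)\phi$, and hence $d\Psi=\langle[H^{-1}(\theta+3\phi^2)]\,(dV)\phi\rangle$. Integrating along the segment from $V'$ to $V$ proves the claims. ∎

*Absence of supercriticality.—*A large network may contain rare supercritical patches, so we do not try to bound its spectral radius. We bound an averaged quadratic form.

**Lemma 2.** *Let $\chi\ge0$ be a bounded vector and $V$ a symmetric matrix with $\|V-W\|\le\varepsilon$, both functions of the state. Then*

$$
\overline{\chi(V\chi-\chi)}\le\tfrac14\overline{\chi^3}+C\varepsilon^3.\tag{6}
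$$

*Proof.* We construct a bounded function that increases wherever the network is supercritical. It can decrease on average only through shrinkage, which is limited by the slow regrowth.

(i) *Supercritical profiles.* Set $\omega=432\Lambda^2\varepsilon^2\le1$ and $\gamma=14\Lambda\omega$. For $\lambda\ge0$, let $F_\lambda(R)$ be the maximum of

$$
J_W(\psi)=\Big\langle\tfrac12\psi\,W\psi-\tfrac{1+\lambda}2\psi^2-\tfrac13\psi^3-\gamma\psi\Big\rangle
$$

over vectors with all $\psi_i\in\{0\}\cup[\omega,\infty)$. Suppose that $\psi,\psi'$ are maximizers for $W\ge W'$. Since $J_W$ is supermodular [12],

$$
J_W(\psi\vee\psi')-J_W(\psi)\ge J_W(\psi')-J_W(\psi\wedge\psi')\ge J_{W'}(\psi')-J_{W'}(\psi\wedge\psi')\ge0 .
$$

Hence there is a largest maximizer $\psi^\lambda$, and it is nondecreasing in $R$. It vanishes for $1+\lambda\ge\Lambda$. On its support,

$$
W\psi\ge(1+\lambda)\psi+\psi^2+\gamma/2.\tag{7}
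$$

For $\psi_i>\omega$ this follows from $\partial J_W/\partial\psi_i=0$. For $\psi_i=\omega$, comparison with $\psi_i=0$ gives $(W\psi)_i\ge\gamma$, which suffices.

Equation (7) implies $\psi^\lambda\le\Lambda$. The convex function $\lambda\mapsto F_\lambda$ has derivative $-\langle(\psi^\lambda)^2\rangle/2$ almost everywhere. Integrating this derivative, and inserting Eq. (7) into $J_W$, we obtain

$$
2F_\lambda=\int_\lambda^\infty\langle(\psi^\nu)^2\rangle\,d\nu,\qquad m_3(\lambda)\le6\overline{F_\lambda}+6\gamma m_1(\lambda),\tag{8}
$$

where $m_k(\lambda)=\overline{(\psi^\lambda)^k}$. Using the current maximizer as a trial vector at a slightly earlier time gives $\operatorname{gain}(F_\lambda)\le\Lambda Km_2(\lambda)/2$.

(ii) *Drift of the activity.* Let $\beta=\ln\delta/\ln\kappa\in(0,1]$. Define $h$ by $h(0)=0$ and $h'(r)=(1+r)^{-1-\beta}$, so that $h\le1/\beta$. With $\psi=\psi^\lambda$, put

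$$
G_\lambda=\langle\psi^2h(r)\rangle,\qquad r_i=\frac{\omega u_i}{\Lambda\psi_i},\qquad v_i=\frac{\psi_i^2}{\psi_i+3\omega},
$$

where $r_i=0$ outside the support of $\psi$. The form of $G_\lambda$ is that of a general relative entropy [13].

We have $h'(r+x)\ge h'(r)/(1+3x)$ for $0\le x\le1$. A spike of $j$ raises $r_i$ by at most $\omega/\psi_i\le1$. It therefore raises $\psi_i^2h(r_i)$ by at least $(\omega/\Lambda)W_{ij}v_ih'(r_i)$. Since $\omega u/\Lambda\ge vr$,

$$
\mathcal LG_\lambda\ge\Big\langle h'(r)\Big[\frac{\omega f_0}{\Lambda}\,v\,W\mathbf 1+v\,W(vr)-\psi^2r\Big]\Big\rangle .
$$

Because $W$ is symmetric and $h'$ is decreasing,

$$
\sum_{ij}W_{ij}v_iv_jh'(r_i)(r_j-r_i)=\tfrac12\sum_{ij}W_{ij}v_iv_j[h'(r_i)-h'(r_j)](r_j-r_i)\ge0 .
$$

We may thus replace $W(vr)$ by $r\,Wv$ in the lower bound. On the support, $v\ge\psi-3\omega$ and Eq. (7) give $Wv\ge\psi+4\omega$, so $v\,Wv-\psi^2\ge\omega v$. With $W\mathbf 1\le\Lambda$ this yields

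$$
\mathcal LG_\lambda\ge\frac\omega\Lambda\big\langle(f_0+r)h'(r)\,v\,W\mathbf 1\big\rangle .
$$

By Eq. (3), $r\le5/\kappa$. The factor $(f_0+r)h'(r)$ is at least $f_0/4$ for $r\le1$. For larger $r$ it is at least $(\kappa/6)^\beta/2\ge\delta/12\ge f_0/12$. Finally, $\langle v\,W\mathbf 1\rangle=\langle Wv\rangle\ge\langle\psi\rangle$. Hence

$$
\mathcal LG_\lambda\ge\frac{\omega f_0}{12\Lambda}\langle\psi^\lambda\rangle.\tag{9}
$$

(iii) *Balance.* At fixed $u_i$, the derivative of $\psi_i^2h(r_i)$ with respect to $\psi_i$ lies in $[0,2\psi_i/\beta]$. Consequently $G=\int_\lambda^\infty G_\nu\,d\nu$ is nondecreasing in $R$. By Eq. (8), its increments between ordered radius vectors are at most $2/\beta$ times those of $F_\lambda$. In particular $G$ is Lipschitz, although the maximizers may jump. Equation (4) gives

$$
\overline{\mathcal LG}\le\operatorname{loss}(G)\le\frac2\beta\operatorname{loss}(F_\lambda)=\frac2\beta\operatorname{gain}(F_\lambda)\le\frac{\Lambda K}{\beta}m_2(\lambda).
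$$

Moreover, $K/(\beta f_0)=\kappa/(\beta\delta)\le3\varepsilon^2$. For $\kappa\ge\delta^3$ this holds because $\beta\ge1/3$. For $\kappa<\delta^3$ it follows from $\kappa\ln(1/\kappa)\le3\delta^3\ln(1/\delta)$. Equation (9) and the choice of $\omega$ now show that

$$
\int_\lambda^\infty m_1(\nu)\,d\nu\le\frac{m_2(\lambda)}{12}.\tag{10}
$$

The omitted term is $O(1/L)$, uniformly in $\lambda$.

(iv) *Closing the estimate.* Let $I=\int_0^\infty\overline{F_\lambda}\,d\lambda=\frac12\int_0^\infty\lambda m_2\,d\lambda$. Equations (8) and (10) give $\int\lambda^2m_1\,d\lambda\le I/3$ and $\int m_3\,d\lambda\le6I+\gamma m_2(0)/2$. Since $m_2^2\le m_1m_3$, the Cauchy–Schwarz inequality yields

$$
4I^2\le\tfrac13I\,[6I+\gamma m_2(0)/2],
$$

so $I\le\gamma m_2(0)$. The trial vector $\psi^0$ shows that $\overline{F_\lambda}\ge\overline{F_0}-\lambda m_2(0)/2$. Thus $\overline{F_0}^{\,2}\le I\,m_2(0)$, and $\overline{F_0}\le\sqrt\gamma\,m_2(0)$.

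With $X=m_3(0)^{1/3}$, Eq. (8) gives $X^3\le6\sqrt\gamma X^2+6\gamma X$. Hence $X\le7\sqrt\gamma$ and $\overline{F_0}\le C\varepsilon^3$. The admissible trial vector $\chi/32+\omega\mathbf 1$ gives

$$
\langle\chi(V\chi-\chi)\rangle\le\tfrac1{12}\langle\chi^3\rangle+\varepsilon\langle\chi^2\rangle+C(F_0+\omega\langle\chi\rangle+\omega^2).
$$

Averaging and Young's inequality prove Eq. (6). ∎

Lemma 2 has two immediate consequences. First, take $\chi=\phi$ and use Eq. (5). This gives $\overline{\phi^3}/4\le\theta\overline\phi+C\varepsilon^3$, and therefore

$$
\overline{\phi^k}\le C\theta^{k/2}\qquad(k=1,2,3;\ \ \varepsilon^2\le\theta\le1).\tag{11}
$$

Second, $\chi=\varepsilon\mathbf 1$ gives $\overline{W\mathbf 1}\le1+C\varepsilon$. By (A2), $\langle W\mathbf 1\rangle\ge1+\alpha-2\Lambda\langle1_{\{R<1\}}\rangle$. Equation (3) then implies

$$
\overline f\ge c\,f_{\rm sat}.\tag{12}
$$

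*Absence of subcriticality.—*By Eq. (12), most spikes are caused by other spikes. This alone would be compatible with a network that is critical only at rare times and places. The next lemma excludes that possibility, using the fact that overlap removed by spikes has to be regrown.

**Lemma 3.** *For $C\varepsilon^2\le\theta\le c$, we have $\overline\phi\ge c\sqrt\theta$.*

*Proof.* (i) *From spike averages to time averages.* Let $W^*_{ji}=W_{ji}$ if $R_j\le R_i+d_0/2$, and $W^*_{ji}=0$ otherwise. Define

$$
Q=\phi\,W^*\phi+\phi^3e^{R},\qquad \Xi=\Psi+\langle\phi^3e^R\rangle .
$$

By Lemma 1, $\Xi$ is nondecreasing in $R$ and $\operatorname{gain}(\Xi)\le CK\overline{\phi^2}$.

By (W2), a spike of $j$ lowers $W_{ji}$ by at least $c\kappa W^*_{ji}$. It lowers $\phi$ by at most a factor of two, since $\kappa/\theta\le\varepsilon$. Lemma 1 then shows that it lowers $\Xi$ by at least $c\kappa Q_j/N$. Equating loss and gain yields

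$$
\overline{fQ}\le Cf_{\rm sat}\,\overline{\phi^2}.\tag{13}
$$

(ii) *Nested disks.* A disk that contains its partners can shrink without changing any overlap, so $Q_j$ may be much smaller than $\phi_j^2$. We compensate by modifying $\phi$. For a large constant $b$, set

$$
B_j=b^{\,1+2(1-\max\{R_j,0\})/d_0},\qquad \xi=\frac{\phi}{1+B\phi},\qquad w=\phi-\xi=\frac{B\phi^2}{1+B\phi}.
$$

Then $b\le B_j\le C$, and $\xi$ is nondecreasing in $R$. We claim that

$$
W\xi-\xi+\phi^2\le-\theta/2+CQ.\tag{14}
$$

For large $b$, Eq. (5) bounds component $j$ of the left side by $-\theta+2B_j\phi_j^2-(Ww)_j$. If $\phi_j\le2\theta$, the claim follows from $\theta\le c$. Otherwise $(W\phi)_j\ge\phi_j/2$, and in particular $R_j>0$. If in addition $(W^*\phi)_j\ge\phi_j/4$ or $bB_j\phi_j\ge1$, then $\phi_j^2\le CQ_j$ and the claim follows again.

In the remaining case, partners with $0<R_i<R_j-d_0/2$ contribute at least $\phi_j/4$ to $(W\phi)_j$. They have $B_i\ge bB_j$. The function $x\mapsto bB_jx^2/(1+bB_jx)$ is convex, increasing, and zero at zero. Jensen's inequality with weights $W_{ji}/\Lambda$ gives

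$$
(Ww)_j\ge\frac{bB_j\phi_j^2}{32\Lambda}\ge2B_j\phi_j^2
$$

for $b\ge64\Lambda$. This proves Eq. (14).

(iii) *Balance.* Take $G=\langle u\xi\rangle$, for which $\mathcal LG=\langle f(W\xi-\xi)\rangle+f_0\langle\xi\rangle$. Between spikes, Lemma 1 and $K\le\varepsilon^3$ give

$$
\dot\xi\le CK\phi/\theta\le\sqrt\theta\,\phi\le\theta/4+\phi^2 .
$$

We combine $\overline{\mathcal LG}+\operatorname{gain}(G)\ge0$ with Eqs. (14), (13), and (11):

$$
\tfrac14\theta\overline f\le C\,\overline{fQ}+f_0\overline\phi\le Cf_{\rm sat}\big(\overline{\phi^2}+\delta\sqrt\theta\big).
$$

By Eq. (12), $\overline{\phi^2}\ge c\theta$ once $\theta/\varepsilon^2$ is large enough. The inequality $(\overline{\phi^2})^2\le\overline\phi\;\overline{\phi^3}$ and Eq. (11) complete the proof. ∎

*Avalanches during growth.—*We now turn to avalanches in the evolving network. Let $n=1/\varepsilon$. During a time $n$, a radius grows by at most $nK\le\varepsilon^2$.

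**Lemma 4.** *Under both laws, for $1\le t\le n$,*

$$
P(T>t)\le C/t,\qquad P(\text{a mark occurs within time }t)\le C(\theta t+\varepsilon).
$$

*Proof.* For an avalanche starting at $t_0$, let $V=W(\min\{R(t_0)+nK,1\})$, with $R(t_0)$ taken just before its first spike. This matrix dominates the couplings until $t_0+n$, so each of the two events implies the same event for the $V$-tree. Spontaneous spikes arrive at a constant rate and therefore sample the time average of the state. Also, $\|V-W\|\le\Lambda\varepsilon^2\le\varepsilon$.

Let $p_i(t)$ be the probability of the event for the $V$-tree of neuron $i$. Conditioning on the first generation gives

$$
p=1-e^{-\theta-Vq},\qquad \dot q=p-q.\tag{15}
$$

For the first event, $\theta=0$ and $q(0)=1$. For the second, $q(0)=0$. Since $p\le1-c$, we have $q\le1-c$, for $t\ge1$ in the first case and for all $t$ in the second.

Concavity of $1-e^{-x}$ gives $\dot q\le(1-q)[\theta+Vq+\ln(1-q)]$. The quantity $\mathcal E(t)=\overline{-\ln(1-q)-q}$, where the average is over $t_0$, is comparable to $\overline{q^2}$. By Lemma 2,

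$$
\dot{\mathcal E}\le\theta\overline q+\overline{q(Vq-q)}-\tfrac12\overline{q^3}\le\theta\sqrt{2\mathcal E}-c\,\mathcal E^{3/2}+C\varepsilon^3 .
$$

In the first case, a large constant multiple of $t^{-2}$ is a supersolution on $[1,n]$. In the second, integration gives $\sqrt{\mathcal E}\le C(\theta t+\varepsilon)$. Both claims follow from $\overline p\le\theta+C\sqrt{\mathcal E}$. ∎

A lower bound is harder, because radii can shrink quickly and do so precisely where avalanches pass. The following argument allows any dependence between the shrinkage and the avalanches.

**Lemma 5.** *For $\varepsilon^2\le\theta\le1$, the running law satisfies $|E(1-e^{-\theta S})-\overline\phi|\le C\varepsilon$.*

*Proof.* With $V$ as in the preceding proof, the probability of a mark is at most $P(T>n)+\overline{\phi(V)}$. Lemmas 1 and 4 and Eq. (11) bound this by $C\varepsilon+e^{\Lambda\varepsilon^2/\theta}\overline\phi\le\overline\phi+C\varepsilon$.

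For the lower bound, condition on the history up to a time $t_0$, and now let $V=W(R(t_0))$ and $\phi=\phi(V)$. Consider the spontaneous spikes in $(t_0,t_0+n]$. Together with their trees, they form a Poisson process. We divide all expected counts by $Nf_0n$ and average over $t_0\in[0,L]$. The normalized number of $V$-trees containing a mark is then $\overline\phi$.

(i) *Paths to marks.* In each such tree we select a path from the root to a mark. At every vertex, we choose uniformly among its own marks and those children whose subtrees contain a mark. We stop on choosing a mark.

The neurons along the path form a Markov chain. It moves from $j$ to $i$ with probability $V_{ij}\phi_i/x_j$, where $x=\theta+V\phi$, and stops with probability $\theta/x_j$. With one root per neuron, the expected numbers $a_i$ of visits solve

$$
a_i=\phi_i+\sum_ja_jV_{ij}\phi_i/x_j .
$$

The unique solution is $a=\phi x/\theta$. Call $V_{ij}-y$ the *slack* of a step with label $y$. Labels are uniform and $V$ is symmetric. The slacks of all selected steps along a pair $e=\{i,j\}$ therefore have expected density

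$$
\mu_e=2f_0n\,\phi_i\phi_j/\theta\qquad\text{on }[0,V_{ij}].
$$

The delays are independent of the selection. By Markov's inequality, the normalized number of paths lasting longer than $n$ is at most $\overline{\phi\,V\phi}/(\theta n)\le C\varepsilon$.

(ii) *Broken paths.* Let $R_i'$ be the infimum of $R_i$ on $[t_0,t_0+2n]$. Put $V'=W(R')$, $\Delta=V-V'$, and $\phi'=\phi(V')$. A path of duration at most $n$ occurs in the actual avalanche unless it has a step along some $e$ with slack below $\Delta_e$.

Let $H_e(z)$ count the paths whose smallest slack along $e$ is at most $z$. Conditionally on the history, this is a Poisson process in $z$ with intensity at most $\mu_e$. For a Poisson process $\Pi$ of rate $\mu$, the Pollaczek–Khinchine formula [14] states that

$$
E\sup_{z\ge0}\,[\Pi(z)-(\mu+n)z]=\frac{\mu}{2n}.
$$

Thus $H_e(\Delta_e)\le(\mu_e+n)\Delta_e+Z_e$, where $Z_e$ has conditional mean at most $\mu_e/(2n)$. We sum over pairs of possible partners. The normalized number of paths with such a step is at most

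$$
\frac{\overline{\phi\,\Delta\phi}}{\theta}+\frac{\overline{\Delta\mathbf 1}}{f_0}+\frac{C\,\overline{\phi^2}}{\theta n}.\tag{16}
$$

(iii) *Size of the shrinkage.* Slow growth implies $R(t_0+2n)-2nK\le R'\le R(t_0+2n)$. Time averages at $t_0+2n$ and at $t_0$ agree. Hence (W1), Lemma 1, and Eq. (11) give

$$
\overline{\Delta\mathbf 1}\le CnK,\qquad \overline{\Psi(V)-\Psi(V')}\le CnK\,\overline{\phi^2}\le C\varepsilon^2\theta .
$$

The last two terms of Eq. (16) are therefore at most $C\varepsilon$. By Lemma 1 and $(\phi-\phi')^3\le\phi^3-\phi'^3$, both $\overline{\phi'\Delta\phi'}$ and $\overline{(\phi-\phi')^3}$ are at most $C\varepsilon^2\theta$. Hölder's inequality with weights $\Delta_{ij}$ now yields

$$
\overline{\phi\,\Delta\phi}\le\overline{\phi'\Delta\phi'}+2\,\overline{(\phi-\phi')\,\Delta\phi}\le C\varepsilon^2\theta+C(\varepsilon^2\theta)^{1/3}(\varepsilon^2)^{1/3}\theta^{1/2}\le C\varepsilon\theta,
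$$

where the last step uses $\theta\ge\varepsilon^2$. Thus Eq. (16) is at most $C\varepsilon$. Each surviving path belongs to a different avalanche, which proves the lemma. ∎

*Sizes and durations.—*We can now prove Theorem 1. Its last assertion is Lemma 5, and the upper duration bound is part of Lemma 4. Taking $\theta=1/s$ and $t=\sqrt s$ in Lemma 4 gives

$$
(1-e^{-1})P(S\ge s)\le E(1-e^{-S/s})\le Cs^{-1/2},\qquad1\le s\le\varepsilon^{-2}.\tag{17}
$$

By Lemmas 3 and 5, both laws satisfy $E(1-e^{-\theta S})\ge c\sqrt\theta$ for $C\varepsilon^2\le\theta\le c$. On the other hand,

$$
E(1-e^{-\theta S})\le\theta\,E\min\{S,s\}+P(S\ge s),\tag{18}
$$

and $E\min\{S,s\}\le C\sqrt s$ by Eq. (17). Choosing $\theta=\eta/s$ with a small constant $\eta$ proves the lower size bound.

Similarly, Lemma 4 gives $c\sqrt\theta\le P(T>t)+C(\theta t+\varepsilon)$. Choosing $\theta=\eta/t^2$ proves the lower duration bound for $t\le c/\varepsilon$. ∎

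*Discussion and conclusion.—*Under (A1)–(A3) and $K\ll f_0\ll f_{\rm sat}$, neurite growth produces avalanches with the exponents $3/2$ and $2$ in networks of any size. Freezing the radii preserves the power laws. Reference [9] used this test to distinguish self-organized criticality from other sources of scaling. Theorem 1 establishes it with an error of order $\varepsilon$, compared with a signal $E(1-e^{-\theta S})$ of order $\sqrt\theta$.

Linear summation and a high target rate were identified as essential in Ref. [9]. Our proof also relies on a third feature of that model: overlaps are reciprocal. Symmetry of the couplings replaces the assumption that all neurons have the same branching parameter. Since only (W1) and (W2) were used, Theorem 1 also holds under (A2) and (A3) for any other couplings with these properties and no self-connections, on any graph of bounded degree.

A double separation of time scales is familiar from forest-fire models [15]. For adaptive neural networks it was obtained within a pair approximation in Ref. [16]. Reference [17] found, by simulation and mean-field analysis, that homeostasis with very weak input causes bursting. Theorem 2(ii) is a rigorous counterpart for the growth model: lowering $f_0$ at fixed $K$ can shorten the scaling range. Our results are compatible with the hovering described in Refs. [3–5] and bound its effect on avalanches, uniformly in $N$.

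Earlier rigorous work treats neural avalanches for given static couplings [18], mean-field forest fires [19], and conservative systems such as high-dimensional sandpiles [20] and one-dimensional activated random walk [21]. The present result gives matching upper and lower bounds for a nonconservative planar network whose couplings evolve by a local rule.

Several questions remain open. We determine the tails up to constant factors, and prove neither convergence of the radii nor the exact distributions computed in Ref. [9]. The proof allows the network to drift among critical configurations, as seen in another adaptive model [22]. For somas placed independently at random, our constants depend on the smallest distance that occurs. Finally, our avalanches are causal trees, which time binning may merge in large networks.

---

## Supplemental Material

### I. Geometry of the overlaps

Only somas within distance two can be coupled. By (A1) and a packing argument, each neuron has at most $(1+4/d_0)^2$ possible partners. The derivative $\ell=\partial A_{ij}/\partial R_i$ is the length of the arc of circle $i$ inside disk $j$. Thus $A_{ij}\le\pi$ and $0\le\ell\le2\pi$, which gives (W1).

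For (W2), let $d\ge d_0$ be the soma distance, and suppose that $R_i\le R_j+d/2$ and $A_{ij}>0$. If at least half of circle $i$ lies in disk $j$, then $\ell\ge\pi R_i\ge A_{ij}$.

Otherwise the circles cross, since disk $j$ cannot lie inside disk $i$. Let $\vartheta$ be the half-angle of the arc of circle $j$ inside disk $i$. The common chord has length $2R_j\sin\vartheta\le\ell$.

If $\vartheta\le\pi/2$, the overlap fits into a rectangle with one side equal to the chord and the other at most two. Hence $A_{ij}\le2\ell$. If $\vartheta>\pi/2$, then

$$
d^2+R_j^2-2dR_j\cos\vartheta=R_i^2\le(R_j+d/2)^2
$$

implies $\cos\vartheta\ge-1/2$. Thus $\ell\ge\sqrt3R_j$, and again $A_{ij}\le\pi R_j^2\le2\ell$.

### II. Bounds on rates and radii

A spike of $j$ affects $u$ only if $R_j>0$ just before it. Since $R_j\le1$ and $K,\kappa\le1$, at most $3/\kappa$ such spikes occur in any time interval of length one. Summing their decaying contributions gives

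$$
u_i(t)\le u_i(0)e^{-t}+\frac{3\Lambda}{\kappa(1-e^{-1})}.
$$

This excludes explosion and proves the first part of Eq. (3).

Next let $X=\kappa u_i-R_i-5\Lambda$. If $X>0$, then $R_i<0$ and neuron $i$ receives no input. The drift of $X$ is then $-\kappa u_i-K+\kappa f_i=\kappa(f_0-f_{\rm sat})<0$. Jump sizes and jump rates are bounded, so $\max\{X,0\}^2$ has a drift that is bounded above. Hence $E|R_i(L)|=O(\sqrt L)$. Dividing

$$
E[R_i(L)-R_i(0)]=\int_0^LE\big[K1_{\{R_i<1\}}-\kappa f_i\big]\,dt
$$

by $\kappa L$ proves the second part of Eq. (3).

### III. Limits of the scaling range

*Proof of Theorem 2(i).* For fixed $t$, the mean number of spikes that an avalanche produces within time $t$ is at most $\overline f/f_0\le1/\delta$. If $S\ge s$, at least $s$ spikes belong to the first $\lceil s\rceil$ generations. These generations are contained in those of the $W(\mathbf 1)$-tree. The probability that they last longer than $t$ therefore tends to zero as $t\to\infty$, uniformly in $L$. Markov's inequality gives the claim. ∎

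*Proof of Theorem 2(ii).* Here $\varepsilon^2=K/f_0=\kappa/\delta$, and the branching parameter is $\sigma=W_{12}$. We show that the pair is supercritical by order $\varepsilon$ for a positive fraction of the time, and then follow an avalanche from such a state.

Apply Lemma 3 and Eq. (11) with $\theta$ a large constant multiple of $\varepsilon^2$. With time-averaged probability at least $c$, we have $c\varepsilon\le\phi\le C\varepsilon$. Equation (5) then gives $|\sigma-1|\le C\varepsilon$. Since $\overline u\le1$, we may also require $u_1+u_2\le C$.

Start from such a state and wait for a time $b\varepsilon/K$, with $b$ a large constant. During this period $\sigma\le\sigma_+=1+C_b\varepsilon$. The number of spikes is thus dominated by the total size $Z$ of a Poisson number of $\sigma_+$-trees. Their roots are the spontaneous spikes and the pending children of earlier spikes, with total mean at most $C+2b/\varepsilon$.

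For $\theta=\varepsilon^2$, the first inequality in Eq. (5) shows that each tree contains a mark with probability at most $C_b\varepsilon$. Hence $E(e^{-\varepsilon^2Z})\ge c_b$, and $Z\le C_b\varepsilon^{-2}$ with probability at least $c_b$. The total shrinkage is then at most $C_b\delta\le\varepsilon$.

By (W2), growth alone raises $\ln\sigma$ at rate at least $K/2$ until both radii equal one. The final branching parameter therefore satisfies

$$
\sigma\ge\min\{(1-C\varepsilon)e^{b\varepsilon/2},\,1+\alpha\}-\Lambda\varepsilon\ge1+2\varepsilon,
$$

if $b$ is large and $\varepsilon$ is small. Using $\overline u\le1$ again, we conclude that states with $\sigma\ge1+2\varepsilon$ and $u_1+u_2\le C$ have time-averaged probability at least $c$.

Consider an avalanche starting in one of these states, and set $\theta=\varepsilon\delta=\kappa/\varepsilon$. With probability at least $c$, independently of its own tree, no pending child and no further spontaneous spike occurs within time $1/\delta$. During that time, $\sigma\ge1+\varepsilon$ until the avalanche has produced $c/\theta$ spikes. Thus $S\ge\min\{S',c/\theta\}$, where $S'$ counts the spikes of its $(1+\varepsilon)$-tree up to time $1/\delta$.

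For this tree, Eq. (15) with $q(0)=0$ gives

$$
\dot q\ge\theta-\theta^2+q(\varepsilon-4q)\ge\theta/2\qquad\text{while }q\le\varepsilon/4 .
$$

Since $p$ is increasing, $p\ge q$, and so $E(1-e^{-\theta S'})=p(1/\delta)\ge\varepsilon/4$. The running law consequently satisfies $E(1-e^{-\theta S})\ge c\varepsilon$.

Equation (17) gives $E\min\{S,s\}\le C/\varepsilon+C\varepsilon s$ for all $s$. Inserting both bounds into Eq. (18), we find

$$
P(S\ge s)\ge c\varepsilon-C\delta-C\varepsilon\theta s .
$$

For $\delta\le c\varepsilon$ and $s\le c/(\varepsilon\delta)$, with sufficiently small constants, this proves the claim. ∎

---

## References

[1] P. Bak, C. Tang, and K. Wiesenfeld, Phys. Rev. Lett. **59**, 381 (1987).

[2] J. M. Beggs and D. Plenz, J. Neurosci. **23**, 11167 (2003).

[3] J. A. Bonachela and M. A. Muñoz, J. Stat. Mech. P09009 (2009).

[4] J. A. Bonachela, S. de Franciscis, J. J. Torres, and M. A. Muñoz, J. Stat. Mech. P02015 (2010).

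[5] O. Kinouchi, R. Pazzini, and M. Copelli, arXiv:2010.10622.

[6] A. van Ooyen and J. van Pelt, J. Theor. Biol. **167**, 27 (1994).

[7] L. F. Abbott and R. Rohrkemper, Prog. Brain Res. **165**, 13 (2007).

[8] C. Tetzlaff, S. Okujeni, U. Egert, F. Wörgötter, and M. Butz, PLoS Comput. Biol. **6**, e1001013 (2010).

[9] F. Y. Kalle Kossio, S. Goedeke, B. van den Akker, B. Ibarz, and R.-M. Memmesheimer, Phys. Rev. Lett. **121**, 058301 (2018); arXiv:1811.02861.

[10] A. G. Hawkes and D. Oakes, J. Appl. Probab. **11**, 493 (1974).

[11] M. Aizenman and D. J. Barsky, Commun. Math. Phys. **108**, 489 (1987).

[12] D. M. Topkis, Oper. Res. **26**, 305 (1978).

[13] P. Michel, S. Mischler, and B. Perthame, J. Math. Pures Appl. **84**, 1235 (2005).

[14] S. Asmussen, *Applied Probability and Queues*, 2nd ed. (Springer, New York, 2003), Chap. VIII.

[15] B. Drossel and F. Schwabl, Phys. Rev. Lett. **69**, 1629 (1992).

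[16] F. Droste, A.-L. Do, and T. Gross, J. R. Soc. Interface **10**, 20120558 (2013); arXiv:1203.4942.

[17] J. Zierenberg, J. Wilting, and V. Priesemann, Phys. Rev. X **8**, 031018 (2018); arXiv:1807.01479.

[18] M. Schünemann, U. Ernst, and M. Kesseböhmer, arXiv:2202.02520.

[19] B. Ráth and B. Tóth, Electron. J. Probab. **14**, 1290 (2009).

[20] T. Hutchcroft, Probab. Theory Relat. Fields **176**, 533 (2020).

[21] C. Hoffman, T. Johnson, M. Junge, and J. Meisel, arXiv:2605.00207.

[22] S. Sormunen, T. Gross, and J. Saramäki, arXiv:2206.10315.
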